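# COLUMN CONDITIONS FOR NEARLY OPTIMAL SOLUTIONS OF THE UNBALANCED PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unbalanced Procrustes problem minimizes $\|AQ-B\|_F^2$ over $n\times k$ matrices with orthonormal columns, where $p=n-k\ge1$. Call $Q$ $r$-column optimal if it cannot be improved by changing $r$ columns, after any common orthogonal transformation of the columns of $Q$ and $B$. For $r\ge p$, we prove that the largest relative gap between such a point and the global minimum is $(p/r)\log(2r/p)$, up to absolute constant factors. The bound involves neither $k$ nor the conditioning of the data. If the transformation is not allowed, even changes of $k-1$ columns guarantee no approximation ratio. As a consequence of the upper bound, the problem has a polynomial-time approximation scheme for fixed $p$, rational data and nonsingular $A$.

*Mathematics subject classification:* 65K05, 90C26, 15A60.

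*Key words:* Procrustes problem, Stiefel manifold, Column condition, Low-rank update, Approximation scheme.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times k}$ with $n\ge k$. The Procrustes problem is

$$f_*=\min_{Q\in\mathcal S}f(Q),\qquad f(Q)=\|AQ-B\|_F^2,\qquad \mathcal S=\{Q\in\mathbb R^{n\times k}:Q^TQ=I\}.\tag{1.1}$$

We write $p=n-k$ for the number of missing columns. The balanced problem, $p=0$, is solved by one singular value decomposition [10]. The unbalanced problem is NP-hard already for $p=1$, as Shu recently proved [11].

Zhang, Qiu and Du [15] studied the necessary condition that each column of $Q$ be optimal when the others are held fixed:

$$\|Aq_j-b_j\|=\min\{\|Aq-b_j\|:\ \|q\|=1,\ q\perp q_i\text{ for }i\ne j\},\qquad j=1,\dots,k.\tag{1.2}$$

This condition underlies the successive projection method [14]. They left its sufficiency open and suggested that it may be close to sufficient. Other optimality conditions appear in [2, 3, 13]; to our knowledge, these works do not bound $f(Q)/f_*$ for general data. Semidefinite relaxation approximates a shifted objective within a logarithmic factor [9, 12], but its value can be zero when $f_*>0$; see [11, Section 2.2].

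We ask how many columns must be allowed to move together before a condition like (1.2) guarantees a nearly optimal residual. Problem (1.1) is unchanged when $(Q,B)$ is replaced by $(QV,BV)$ with $V$ orthogonal, and we require the same of the condition. Thus we call $Q\in\mathcal S$ *$r$-column optimal* if

$$f(\hat Q)\ge f(Q)\quad\text{for all }\hat Q\in\mathcal S\text{ with }\operatorname{rank}(\hat Q-Q)\le r.\tag{1.3}$$

The rank bound says exactly that $\hat QV$ and $QV$ differ in at most $r$ columns for some orthogonal $V$.

Let $\gamma(r,p)$ be the supremum of $(f(Q)-f_*)/f(Q)$ over all problems with $n-k=p$ and all their $r$-column optimal points with $f(Q)>0$. Our main result is that, with absolute constants $c,C>0$,

$$c\,\frac pr\log\frac{2r}p\ \le\ \gamma(r,p)\ \le\ C\,\frac pr\log\frac{2r}p\qquad\text{for all }r\ge p\ge1.\tag{1.4}$$

For a small relative error $\varepsilon$, the number of columns needed in the worst case is therefore of order $p\,\varepsilon^{-1}\log\varepsilon^{-1}$. This holds however large or ill conditioned the problem is. No fixed number of columns guarantees exact optimality, even for $p=1$. We do not optimize the constants, and the upper bound is informative only when $r/p$ exceeds an absolute constant.

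Section 2 treats the balanced case and shows that (1.2) is not sufficient. Sections 3 and 4 prove the upper and lower bounds in (1.4). Section 5 derives the approximation scheme.

**Notations.** We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. Distances between matrices are Frobenius distances. The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. A positive number has *level* $j\in\mathbb Z$ if it lies in $(2^{j-1},2^j]$.

## 2. Column Conditions for Balanced and Unbalanced Problems

Call $Q\in\mathcal S$ *aligned* if $Q^TA^TB$ is symmetric positive semidefinite. By the solution of the balanced problem (see [15, Theorem 2.2]), this holds if and only if $f(QO)\ge f(Q)$ for every orthogonal $O$. Any $Q$ can be aligned, without increasing $f$, by multiplying it on the right by an orthogonal polar factor of $Q^TA^TB$.

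**Theorem 2.1.** *Every $2$-column optimal point is aligned. In particular, it is an optimal solution if $p=0$.*

*Proof.* For orthogonal $O$ we have $f(QO)-f(Q)=-2\langle O-I,Q^TA^TB\rangle$. The real Schur form gives $O-I=\sum_j(O_j-I)$, where each $O_j$ is orthogonal and $\operatorname{rank}(O_j-I)\le2$. Hence $f(QO)-f(Q)=\sum_j(f(QO_j)-f(Q))\ge0$. $\square$

The next theorem answers the question left open in [15]. It also shows why (1.3) must allow a change of basis.

**Theorem 2.2.** *Let $n>k\ge2$. The ratio $f(Q)/f_*$ can be arbitrarily large at an aligned local minimizer $Q$ that cannot be improved by changing any $k-1$ of its given columns.*

*Proof.* Let $v=k^{-1/2}(1,\dots,1)^T$. Since $n>k$, there is $Q\in\mathcal S$ with first row $v^T/2$. For $t^2\ge8k+3$, put

$$A=\operatorname{diag}(1,t,\dots,t),\qquad B=AQ-2A^{-1}Qvv^T.$$

Then $f(Q)=1+3/t^2$, and negating the first row of $Q$ shows that $f_*\le3/t^2$. With $q=Qv$ we have $Q^TA^TB=Q^T(A^2-2qq^T)Q$. This is positive definite because $2\|A^{-1}q\|^2<1$.

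The point $Q$ is stationary, since $A^T(AQ-B)=2Qvv^T$. If $Q+\Delta\in\mathcal S$, then $Q^T\Delta+\Delta^TQ=-\Delta^T\Delta$, and so

$$f(Q+\Delta)-f(Q)=\|A\Delta\|_F^2-2\|\Delta v\|^2.\tag{2.1}$$

Let $d^T$ be the first row of $\Delta$ and $E$ the remaining rows. The right side of (2.1) is at least $\|d\|^2-2(d^Tv)^2+(t^2-2)\|E\|_F^2$.

If column $j$ is unchanged, then $q_j^T\Delta v=0$. This gives $(d^Tv)^2\le4k\|E\|_F^2$, so (2.1) is at least $\|\Delta\|_F^2$. If instead $\Delta$ is a tangent vector at $Q$, then $q^T\Delta v=0$, and the same bound holds for the right side of (2.1). This is the second-order sufficient condition for a local minimum [15, Theorem 4.2]. Now let $t\to\infty$. $\square$

## 3. Sufficient Conditions for Nearly Optimal Solutions

The upper bound rests on two lemmas. The first replaces an optimal solution by a nearly optimal point $\tilde Q$ for which $I-Q^T\tilde Q$ has few singular values of each level. The second cuts the step from $Q$ to $\tilde Q$ into feasible steps that each involve few levels.

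**Lemma 3.1.** *Let $Q$ be aligned and let $t\ge1$ be an integer. There is $\tilde Q\in\mathcal S$ with*

$$f(\tilde Q)\le f_*+40(4/5)^tf(Q)$$

*such that $I-Q^T\tilde Q$ has at most $23tp$ singular values of each level.*

*Proof.* Let $Q_*$ be optimal, let $S=Q^TA^TB$, and let $\mathcal N=\{x:Q_*x\in\operatorname{ran}Q\}$. Then $\dim\mathcal N^\perp\le p$, and there is an orthogonal $U$ with $Q_*x=QUx$ for $x\in\mathcal N$.

Suppose that $\tilde U$ is orthogonal and agrees with $U$ on $\mathcal N^\perp$. The range of $U^T\tilde U-I$ lies in $\mathcal N$. Therefore $\tilde Q=Q_*U^T\tilde U$ equals $Q_*+Q(\tilde U-U)$, and

$$f(\tilde Q)-f_*=\varphi(\tilde U)-\varphi(U),\qquad\varphi(U)=\|S^{1/2}(U-I)\|_F^2.\tag{3.1}$$

Split $\mathbb R^k$ into mutually orthogonal invariant subspaces of $U$. These are the eigenspaces for $1$ and $-1$ and, for each level, the subspace belonging to the nonreal eigenvalues $\lambda$ with $|1-\lambda|$ of that level. The function $\varphi$ is additive over these subspaces. On each of them we define $\tilde U$ so that it agrees with $U$ on the projection of $\mathcal N^\perp$.

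On the eigenspace for $1$, take $\tilde U=I$. On the eigenspace for $-1$, take $-I$ on the projection of $\mathcal N^\perp$ and $I$ on its complement. Neither choice increases $\varphi$.

Let $\mathcal H$ be one of the other subspaces, with $\delta<|1-\lambda|\le2\delta$. By orienting the rotation planes of $U$, regard $\mathcal H$ as a complex Hilbert space on which $U$ is unitary with spectrum in the upper half-plane. Adjoints then coincide with real transposes. Put $\Theta=(I-U)^{-1}$ on $\mathcal H$, so that $\Theta+\Theta^T=I$.

Let $\mathcal K_0$ be the complex span of the projection of $\mathcal N^\perp$ onto $\mathcal H$, and define the rational Krylov spaces

$$\mathcal K_{j+1}=\mathcal K_j+U\mathcal K_j+U^T\mathcal K_j+\Theta\mathcal K_j.$$

By partial fractions, $\mathcal K_j$ is spanned by $U^i\mathcal K_0$ for $|i|\le j$ and $\Theta^i\mathcal K_0$ for $1\le i\le j$. Its real dimension is thus at most $2(3j+1)p$.

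Let $\Theta_j$ be the compression of $\Theta$ to $\mathcal K_j$. Put $U_j=I-\Theta_j^{-1}$ on $\mathcal K_j$ and $U_j=I$ on $\mathcal H\ominus\mathcal K_j$. The operator $\Theta_j-I/2$ is skew-Hermitian, so $U_j$ is unitary. The spectrum of $\Theta_j$ lies in the convex hull of that of $\Theta$, which is a segment in the upper half of the line $\operatorname{Re}z=1/2$. Hence the nonzero singular values of $I-U_j$ lie in $(\delta,2\delta]$. For $x\in\mathcal K_{j-1}$ we have $\Theta_j(I-U)x=x$, so $U_j=U$ on $\mathcal K_{j-1}$.

Let $\Pi_j$ be the orthogonal projector onto $\mathcal H\ominus\mathcal K_j$, and let $\tau_j=\delta^2\operatorname{tr}(S\Pi_j)$. Since $(U_j-I)^T$ maps $\mathcal K_{j-2}$ into $\mathcal K_{j-1}$, the range of $(U_j-I)\Pi_{j-1}$ lies in $\mathcal K_j\ominus\mathcal K_{j-2}$. Since $\Theta^T$ maps $\mathcal K_{j-1}$ into $\mathcal K_j$, the range of $(U-I)\Pi_{j-1}$ contains $\mathcal H\ominus\mathcal K_j$. Consequently, for $j\ge2$ and $j\ge1$ respectively,

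$$\|S^{1/2}(U_j-I)\Pi_{j-1}\|_F^2\le4(\tau_{j-2}-\tau_j),\qquad\|S^{1/2}(U-I)\Pi_{j-1}\|_F^2\ge\tau_j.\tag{3.2}$$

Replacing $U$ by $U_j$ on $\mathcal H$ therefore increases $\varphi$ by at most $4\tau_{j-2}-5\tau_j$. If this is nonpositive for some $j\in\{3,5,\dots,2t+1\}$, choose that $j$. Otherwise $\tau_{2t-1}\le(4/5)^{t-1}\tau_1$, and we choose $j=2t+1$. In both cases, taking $\tilde U=U_j$ increases $\varphi$ by at most $5(4/5)^t\tau_1$.

It remains to sum $\tau_1$ over the subspaces $\mathcal H$. Let $\Pi$ project onto $\mathcal N$, and put $E=(U-I)\Pi$. The spaces $\mathcal H\ominus\mathcal K_0$ are mutually orthogonal and lie in $\mathcal N$. By (3.2), the sum is at most

$$\operatorname{tr}(E^TSE)=\|AQE\|_F^2-\langle AQE,(AQ-B)E\rangle\le8f(Q).$$

Here we used $\|E\|\le2$ and $\|AQE\|_F=\|A(Q_*-Q)\Pi\|_F\le2f(Q)^{1/2}$. With (3.1), this proves the bound on $f(\tilde Q)$.

Finally, $I-\tilde U$ has at most $2(6t+4)p+p\le21tp$ singular values of each level. It differs from $I-Q^T\tilde Q$ by $Q^TQ_*-U$, which has rank at most $p$. By interlacing, the count at each level changes by at most $2p$. $\square$

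For the second lemma, let $K\in\mathbb R^{m\times m}$ have positive definite symmetric part, and write its singular value decomposition as $Kv_i=\sigma_iv_i'$. For a set $\mathcal I$ of levels, let $E_{\mathcal I}$ and $E'_{\mathcal I}$ be the orthogonal projectors onto the spans of the $v_i$ and of the $v_i'$ for which $\sigma_i$ has level in $\mathcal I$. Given integers $s$ and $L$, put

$$d_s(j)=\min(|j-s|,|j-s-L|),\qquad\Omega_s=\sum_j2^{-d_s(j)/8}E_j.$$

**Lemma 3.2.** *There is an absolute constant $L_0\ge12$ with the following property. For all $L\ge L_0$ and $s\in\mathbb Z$, there is a matrix $W_s$ such that $(I-W_s)^TKW_s$ is skew-symmetric, $\operatorname{ran}W_s\subset\operatorname{ran}E_{(s,s+L+6]}$, and*

$$W_s=E_{(s,s+L]}+\Omega_sF_s\Omega_s\quad\text{with }\|F_s\|\le C.\tag{3.3}$$

*Proof.* *Step 1: distant levels are almost orthogonal.* The following estimate is an elementary relative of Kato's comparison of an accretive operator with its adjoint [7].

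Let $a\le b$, and take unit vectors $x\in\operatorname{ran}E'_{\le a}$ and $y\in\operatorname{ran}E_{>b}$. Then $\|K^Tx\|\le2^a$, and $y=K^Tz$ with $\|z\|\le2^{-b}$. For $G=K+K^T$ we have $x^TGx\le2^{a+1}$ and $z^TGz\le2^{1-b}$. The Cauchy–Schwarz inequality for $G$ gives

$$|x^Ty|=|x^TGz-x^TKz|\le3\cdot2^{(a-b)/2}.$$

The same argument applies to $K^T$, so

$$\|E'_{\le a}E_{>b}\|,\ \|E_{\le a}E'_{>b}\|\le3\cdot2^{(a-b)/2}.\tag{3.4}$$

In particular $\|E_iE_j'\|\le5\cdot2^{-|i-j|/2}$. By Schur's test,

$$\|E_{\mathcal I}E'_{\mathcal J}\|\le C2^{-\operatorname{dist}(\mathcal I,\mathcal J)/2}\quad\text{for all sets of levels }\mathcal I,\mathcal J.\tag{3.5}$$

*Step 2: one cut.* Consider pairs $(w,u)$ with $w=\sum w_iv_i$ and $u=\sum u_iv_i'$, so that $u^TKw=\sum\sigma_iw_iu_i$. Let $\mathcal Z=(s,s+6]$, and let $\mathcal I,\mathcal J$ be the two remaining half-lines of levels, in either order. Put

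$$\mathcal P=\operatorname{ran}E_{\mathcal I\cup\mathcal Z}\times\operatorname{ran}E'_{\mathcal J\cup\mathcal Z}.$$

For $(w,u)\in\mathcal P$, let $\alpha_\pm$ be the vectors with entries $(2^{-s}\sigma_i)^{1/2}(w_i\pm u_i)$, where $\sigma_i$ has level in $\mathcal Z$. The weights lie between $1$ and $8$, and

$$\|\alpha_+\|^2-\|\alpha_-\|^2=2^{2-s}u^TKw.$$

On the subspace of $\mathcal P$ where $w+u=0$, this quantity is nonpositive. So on that subspace $\alpha_+=T\alpha_-$ for some square matrix $T$. Write a polar decomposition $T=O|T|$ with $O$ orthogonal, and impose the condition

$$\alpha_+=-O\alpha_-.\tag{3.6}$$

We claim that every pair in $\mathcal P$ satisfying (3.6) obeys

$$u^TKw=0,\qquad\|w\|+\|u\|\le C\|w+u\|.\tag{3.7}$$

The equality is immediate. For the inequality, put $x=w+u$. Orthogonal projectors satisfy $\|E+E'\|\le1+\|EE'\|$, so (3.4) gives

$$E_{\mathcal I\cup\mathcal Z}+E'_{\mathcal J\cup\mathcal Z}=2I-E_{\mathcal J}-E'_{\mathcal I}\succeq\tfrac58I.$$

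Hence $x=w'+u'$ for some $(w',u')\in\mathcal P$ with $\|w'\|+\|u'\|\le C\|x\|$. The linear map $\alpha_+-T\alpha_-$ takes the same value at $(w,u)$ and at $(w',u')$. Since $\|\alpha_+\|\le\|\alpha_-\|$ on the subspace defining $T$, we may take $\|T\|\le1$, and this value has norm at most $C\|x\|$.

At $(w,u)$ the value is $-O(I+|T|)\alpha_-$, whose norm is at least $\|\alpha_-\|=\|\alpha_+\|$. Thus $E_{\mathcal Z}w$ and $E'_{\mathcal Z}u$ have norm at most $C\|x\|$. So does $E_{\mathcal I}w+E'_{\mathcal J}u$, and the bound $\|E_{\mathcal I}E'_{\mathcal J}\|\le3/8$ now gives (3.7).

*Step 3: two cuts.* Now let $\mathcal I=(s+6,s+L]$, and let $\mathcal J$ be the complement of $(s,s+L+6]$. Let $\mathcal L$ consist of the pairs with $E_{\mathcal J}w=0$ and $E'_{\mathcal I}u=0$ that satisfy (3.6) on both zones $(s,s+6]$ and $(s+L,s+L+6]$. For each zone, Step 2 is applied with $w$ supported on the side containing $\mathcal I$. Then $\dim\mathcal L=m$, and $u^TKw=0$ on $\mathcal L$.

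Split a pair in $\mathcal L$ at level $s+L/2$ into a lower part $(w^-,u^-)$ and an upper part $(w^+,u^+)$. Each part satisfies (3.7). Moreover $w^-\perp w^+$ and $u^-\perp u^+$, while (3.5) gives

$$|(w^\pm)^Tu^\mp|\le C2^{-L/4}\|w^\pm\|\,\|u^\mp\|.$$

For large enough $L_0$, (3.7) therefore holds on all of $\mathcal L$. So each $x\in\mathbb R^m$ is uniquely $w+u$ with $(w,u)\in\mathcal L$. Define $W_sx=w$. Then $\|W_s\|\le C$, and the first two assertions of the lemma hold.

*Step 4: the error is concentrated at the cuts.* By construction,

$$W_sE_{\mathcal I}=E_{\mathcal I},\qquad W_sE'_{\mathcal J}=0,\qquad E_{\mathcal J}W_s=0,\qquad E'_{\mathcal I}(I-W_s)=0.$$

Put $D=W_s-E_{(s,s+L]}$. For $j\in\mathcal I$ we have $DE_j=0$ and $E_jD=E_j(I-E'_{\mathcal I})(W_s-I)$. For $j\in\mathcal J$ we have $E_jD=0$ and $DE_j=W_s(I-E'_{\mathcal J})E_j$. For all other $j$ we have $d_s(j)\le6$.

By (3.5), both $\|E_jD\|$ and $\|DE_j\|$ are at most $C2^{-d_s(j)/2}$. Hence $\|E_iDE_j\|\le C2^{-(d_s(i)+d_s(j))/4}$. The matrix $F_s=\Omega_s^{-1}D\Omega_s^{-1}$ then has norm at most $C\big(\sum_j2^{-d_s(j)/8}\big)^2\le C$. $\square$

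We now average over the position of the cuts. This is the shifting argument of Baker [1]. For the use of such decompositions in the analysis of local search, compare [8].

**Theorem 3.1.** *There are absolute constants $C_1,C_2$ with the following property. Let $Q$ be aligned, let $L\ge L_0$ be an integer, and let $r\ge C_1pL\log L$. Then some $\hat Q\in\mathcal S$ with $\operatorname{rank}(\hat Q-Q)\le r$ satisfies*

$$f(Q)-f(\hat Q)\ge\frac1{2k}\Big(f(Q)-f_*-\frac{C_2}Lf(Q)\Big).\tag{3.8}$$

*Proof.* Apply Lemma 3.1 with the least $t$ for which $40(4/5)^t\le1/L$. Put

$$\Delta=\tilde Q-Q,\qquad K=I-Q^T\tilde Q=-Q^T\Delta,\qquad R=AQ-B.$$

Since $f(\tilde Q)\le2f(Q)$, we have $\|A\Delta\|_F^2\le6f(Q)$. Also $K+K^T=\Delta^T\Delta$, which shows that $\ker K=\ker K^T=\ker\Delta$. Apply Lemma 3.2 on $(\ker\Delta)^\perp$, and extend the resulting matrices by zero.

For any matrix $W$,

$$(Q+\Delta W)^T(Q+\Delta W)-I=-(I-W)^TKW-W^TK^T(I-W).$$

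Hence $Q+\Delta W_s\in\mathcal S$. Moreover $\operatorname{rank}W_s\le23tp(L+6)\le r$ for a suitable $C_1$.

Let $P_s=E_{(s,s+L]}$ and

$$\psi(W)=f(Q+\Delta W)-f(Q)=\|A\Delta W\|_F^2+2\langle R,A\Delta W\rangle.$$

Each level belongs to exactly $L$ of the intervals $(s,s+L]$, so $\sum_s\psi(P_s)=L\psi(I)$. The matrix $\Omega_s$ is a contraction commuting with $P_s$. Thus (3.3) gives

$$\begin{aligned}\psi(W_s)-\psi(P_s)&=2\langle(R+A\Delta P_s)\Omega_s,A\Delta\Omega_sF_s\rangle+\|A\Delta\Omega_sF_s\Omega_s\|_F^2\\&\le C\big(\|R\Omega_s\|_F^2+\|A\Delta\Omega_s\|_F^2\big).\end{aligned}$$

Since $\sum_s\Omega_s^2\preceq CI$, summation yields

$$\sum_s\psi(W_s)\le L\big(f(\tilde Q)-f(Q)\big)+Cf(Q)\le-L\big(f(Q)-f_*\big)+C_2f(Q).$$

At most $k(L+6)\le2kL$ of the $W_s$ are nonzero. If the right side of (3.8) is positive, one of the points $Q+\Delta W_s$ therefore satisfies (3.8). Otherwise take $\hat Q=Q$. $\square$

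**Theorem 3.2.** *If $r\ge p\ge1$ and $Q$ is $r$-column optimal, then*

$$f(Q)-f_*\le C\,\frac pr\log\frac{2r}p\cdot f(Q).$$

*Proof.* Put $x=r/p$. For $x$ below any fixed constant, the assertion follows from $f_*\ge0$. For large $x$, Theorem 2.1 shows that $Q$ is aligned, and Theorem 3.1 applies with $L=\lfloor x/(C_1\log x)\rfloor$. The left side of (3.8) is nonpositive, so $f(Q)-f_*\le C_2f(Q)/L$. $\square$

## 4. Sharpness of the Sufficient Conditions

Our examples behave like a chain of sites with two states each. Switching a site to its second state gains $\varepsilon p$, while neighboring sites in different states cost an amount of order $p$. An improvement must therefore switch about $1/\varepsilon$ sites. Each switched site will add about $p\log(1/\varepsilon)$ to the rank of the change.

Fix integers $q,N\ge1$. Each *site* $i=1,\dots,N$ has $q$ *nodes* $a=(i,j)$, $0\le j<q$, and we write $a\in i$. Put

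$$m_a=1000^i(1+j/q),\qquad\kappa_{ab}=\frac{2\sqrt{m_am_b}}{m_a+m_b}.$$

The Cauchy-type matrix $[\kappa_{ab}]$ is positive definite and has unit diagonal. For $a\in i$, direct estimation gives

$$\kappa_{ab}\ge0.9\quad(b\in i),\qquad\sum_{i'\ne i}\max_{b\in i'}\kappa_{ab}\le0.2.\tag{4.1}$$

**Lemma 4.1.** *Let $\alpha\in\{1/4,1/2\}$. Every principal submatrix of $[m_a^\alpha m_b^{1-\alpha}/(m_a+m_b)]$ has smallest singular value at least $e^{-Cq}$.*

*Proof.* By Cauchy's inversion formula, the inverse has entries

$$4\beta_a\beta_b\frac{m_a^\alpha m_b^{1-\alpha}}{m_a+m_b},\qquad\beta_a=\prod_{a'\ne a}\frac{m_a+m_{a'}}{m_a-m_{a'}},$$

where the product runs over the chosen nodes. For $a=(i,j)$, the nodes of the same site contribute at most $(4q)^{q-1}/(j!(q-1-j)!)\le e^{8q}$ to $|\beta_a|$. A site at distance $d\ge1$ contributes at most $(1+5\cdot1000^{-d})^q$. So $|\beta_a|\le e^{Cq}$. The remaining factor decays geometrically with the distance between the sites of $a$ and $b$. All absolute row and column sums of the inverse are therefore at most $e^{Cq}$. $\square$

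Let $\mathcal S_0$ be the set of $2p\times p$ matrices with orthonormal columns. We write $[u;v]$ for two stacked $p\times p$ blocks. The two states of a site are the sets $\mathcal W_0=\{[O;0]\}$ and $\mathcal W_1=\{[0;O]\}$, where $O$ ranges over the orthogonal matrices.

**Lemma 4.2.** *There is an absolute constant $J$ such that, for every $p$, there are symmetric $p\times p$ matrices $M_1,\dots,M_J$ of norm at most $1$ with the following property. If*

$$G_j=\begin{bmatrix}I&M_j/2\\M_j/2&I\end{bmatrix}^{1/2},$$

*then every $\zeta\in\mathbb R^{2p\times p}$ satisfies*

$$\operatorname{dist}(\zeta,\mathcal W_0\cup\mathcal W_1)\le C\sum_{j=1}^J\operatorname{dist}(G_j\zeta,\mathcal S_0).\tag{4.2}$$

*Proof.* Kassabov [6, Theorem 3] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs are uniform expanders. Equivalently, in every unitary representation, each vector $x$ lies within $C\max_g\|gx-x\|$ of an invariant vector, where $g$ runs over the generators.

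As in Harrow's construction of quantum expanders [5], apply this to conjugation by the standard representation of $\mathrm{Sym}(p+1)$. This representation has dimension $p$ and is real and absolutely irreducible. Every permutation is a product of two involutions, and involutions are represented by symmetric orthogonal matrices. We obtain symmetric orthogonal matrices $M_3,\dots,M_J$ with

$$\operatorname{dist}(X,\mathbb RI)\le C\sum_{j\ge3}\|M_jX-XM_j\|_F\quad\text{for all }X\in\mathbb R^{p\times p}.\tag{4.3}$$

Put $M_1=0$ and $M_2=I$. Both sides of (4.2) are Lipschitz in $\zeta$ with absolute constants, and $G_1=I$. So we may assume that $\zeta=[u;v]\in\mathcal S_0$. Let $\delta$ be the sum in (4.2). Then

$$\|u^TM_jv+v^TM_ju\|_F=2\|(G_j\zeta)^TG_j\zeta-I\|_F\le6\delta.$$

For $j=2$, this shows that $u\pm v$ lie within $6\delta$ of orthogonal matrices $O_\pm$. The identity

$$(u+v)^TM_j(u+v)-(u-v)^TM_j(u-v)=2(u^TM_jv+v^TM_ju)$$

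then shows that $O_-O_+^T$ commutes with each $M_j$ up to an error $C\delta$. By (4.3) this matrix is within $C\delta$ of a scalar matrix. Being orthogonal, it is within $C\delta$ of $I$ or $-I$. So $\zeta$ is within $C\delta$ of $[O_+;0]$ or $[0;O_+]$. $\square$

Let $k=2pqN$. Partition matrices of order $k$ into $2p\times2p$ blocks indexed by the nodes, and put $D=\operatorname{diag}(m_a^{1/2}I_{2p})$. For $\theta\ge0$ define

$$\mathcal Y_\theta=\{Y\in\mathbb R^{k\times k}:\ Y+Y^T-\theta Y^TY=XX^T\text{ for some }X\in\mathbb R^{k\times p}\}.$$

For $\theta>0$ this set describes the Stiefel manifold in rescaled coordinates. We first build the example on the limiting set $\mathcal Y_0$. The quartic term used below is a matrix relative of Shu's penalty [11], whose curvature is also governed by a Cauchy matrix.

**Lemma 4.3.** *There are absolute constants $C_3,c_1>0$ with the following property. Let $0<\varepsilon\le e^{-C_3q}$ and $N\ge\max(J,1/\varepsilon)$. Then there are $Z\in\mathbb R^{k\times k}$ and $Y^0,Y^1\in\mathcal Y_0$ such that $\Phi(Y)=\|D(Y-Z)\|_F^2$ satisfies:*

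(a) *$\Phi(Y^0)-\Phi(Y^1)\ge c\,\varepsilon\,\Phi(Y^0)>0$;*

(b) *$\Phi(Y)>\Phi(Y^0)$ for every $Y\in\mathcal Y_0\setminus\{Y^0\}$ that either is sufficiently close to $Y^0$ or has $\operatorname{rank}(Y-Y^0)\le c_1pq/\varepsilon$.*

*Proof.* None of the constants $c,C$ below depends on $C_3$.

*Step 1: construction.* For symmetric $\Sigma$, let $\mathcal T(\Sigma)$ have blocks $m_b\Sigma_{ab}/(m_a+m_b)$. Then $\mathcal T(\Sigma)+\mathcal T(\Sigma)^T=\Sigma$, and $D^2\mathcal T(\Sigma)$ is symmetric. The elements of $\mathcal Y_0$ are the matrices $Y=\mathcal T(XX^T)+\Xi$ with $\Xi$ skew-symmetric.

Write the blocks of $X$ as $(2/q)^{1/2}m_a^{-1/4}y_a$ with $y_a\in\mathbb R^{2p\times p}$. Take $Z=\mathcal T(\Gamma)$, where $\Gamma_{ab}=(2/q)(m_am_b)^{-1/4}g_{ab}$ and the symmetric matrix $[g_{ab}]$ is still to be chosen. Symmetric and skew-symmetric matrices are orthogonal, so

$$\Phi(Y)=q^{-2}\sum_{a,b}\kappa_{ab}\|y_ay_b^T-g_{ab}\|_F^2+\|D\Xi\|_F^2.\tag{4.4}$$

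Extend $G_1,\dots,G_J$ periodically, and define

$$\rho_a=\frac1q\sum_b\kappa_{ab},\qquad\bar\rho_i=\frac1q\sum_{a\in i}\rho_a,\qquad\bar y_i=\frac1{q\bar\rho_i}\sum_{a\in i}\rho_ay_a,\qquad\zeta_i=[u_i;v_i]=G_i^{-1}\bar y_i.$$

By (4.1), $0.9\le\rho_a\le1.2$. Consider the quadratic form

$$2\sum_i\bar\rho_i\|\bar y_i\|_F^2-\sum_{i<N}\|\zeta_{i+1}-\zeta_i\|_F^2+\varepsilon\sum_i\|v_i\|_F^2.$$

It equals $q^{-2}\sum_{a,b}\operatorname{tr}(y_a^Th_{ab}y_b)$ for a symmetric matrix $[h_{ab}]$ with $\|h_{ab}\|\le C$. Moreover $h_{ab}=0$ unless $a$ and $b$ belong to equal or adjacent sites. Choose $g_{ab}=h_{ab}/(2\kappa_{ab})$, so that $\|g_{ab}\|\le C$.

Put $z_a=y_a^Ty_a-I$. Using $\|y_ay_b^T\|_F^2=\langle z_a,z_b\rangle+\|y_a\|_F^2+\|y_b\|_F^2-p$ in (4.4), we obtain

$$\Phi(Y)=\Phi_0+\mathcal E+\|D\Xi\|_F^2-\varepsilon\sum_i\|v_i\|_F^2,\tag{4.5}$$

where $\Phi_0$ is a constant and

$$\mathcal E=\frac1{q^2}\sum_{a,b}\kappa_{ab}\langle z_a,z_b\rangle+\frac2q\sum_i\sum_{a\in i}\rho_a\|y_a-\bar y_i\|_F^2+\sum_{i<N}\|\zeta_{i+1}-\zeta_i\|_F^2.$$

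All three terms of $\mathcal E$ are nonnegative.

Define $Y^0$ and $Y^1$ by $\Xi=0$ and, for $a\in i$, by $y_a^0=G_i[I;0]$ and $y_a^1=G_i[0;I]$. At both points $\mathcal E=0$. Hence $\Phi(Y^0)=\Phi_0$ and $\Phi(Y^1)=\Phi_0-\varepsilon pN$. By (4.4), $\Phi_0\le CpN$. This proves (a).

*Step 2: rounding.* For (b), suppose that $\Phi(Y)\le\Phi_0$. Let $\omega_i$ be a point of $\mathcal W_0\cup\mathcal W_1$ nearest to $\zeta_i$. Call site $i$ *switched* if $\omega_i\in\mathcal W_1$, and let $\nu$ be the number of switched sites.

Lemma 4.2, applied with $J$ consecutive sites containing $i$, gives

$$\|\zeta_i-\omega_i\|_F^2\le C\sum_{|j-i|<J}\Big(\operatorname{dist}(\bar y_j,\mathcal S_0)^2+\|\zeta_{j+1}-\zeta_j\|_F^2\Big),\tag{4.6}$$

with undefined terms omitted. We have $\operatorname{dist}(y_a,\mathcal S_0)\le\|z_a\|_F$. Also $\sum_a\|z_a\|_F^2\le e^{Cq}\mathcal E$, by Lemma 4.1 with $\alpha=1/2$. Together with the last two terms of $\mathcal E$, these bounds give

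$$\sum_i\|\zeta_i-\omega_i\|_F^2+\sum_i\sum_{a\in i}\|y_a-G_i\omega_i\|_F^2\le e^{Cq}\mathcal E.\tag{4.7}$$

In particular, $\sum_i\|v_i\|_F^2\le2p\nu+2e^{Cq}\mathcal E$. For large enough $C_3$, (4.5) now implies

$$\mathcal E+\|D\Xi\|_F^2\le4\varepsilon p\nu.\tag{4.8}$$

If $\nu=0$, then $\Xi=0$ and $y_a=y_a^0O$ for a single orthogonal $O$, so $Y=Y^0$. If $Y$ is close enough to $Y^0$, then $XX^T=Y+Y^T$ forces every $\zeta_i$ to be close to $\mathcal W_0$, so $\nu=0$. It remains to bound the rank from below when $\nu\ge1$.

*Step 3: many sites are switched.* We show that $\nu\ge c/\varepsilon$. This is clear if $\nu=N$. Otherwise $\|\omega_{i+1}-\omega_i\|_F^2=2p$ for some $i$.

Suppose that $\mathcal E\le\beta^2p$ with $0<\beta\le1$. The Cauchy–Schwarz inequality for $[\kappa_{ab}]$ gives $\|q^{-1}\sum_b\kappa_{ab}z_b\|_F^2\le\mathcal E$. Hence

$$\Big\|\frac1q\sum_b\kappa_{ab}z_b\Big\|_*\le\beta p\quad\text{for every node }a.\tag{4.9}$$

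Taking traces and using (4.1), we get $\|\bar y_i\|_F^2\le Cp$ for every $i$. Put $\bar z_i=\bar y_i^T\bar y_i-I$. For $b\in i$,

$$\|z_b-\bar z_i\|_*\le2\|\bar y_i\|_F\|y_b-\bar y_i\|_F+\|y_b-\bar y_i\|_F^2,$$

and therefore $q^{-1}\sum_{b\in i}\|z_b-\bar z_i\|_*\le C\beta p$.

Apply (4.9) at a node of a site where $\|\bar z_i\|_*$ is largest. By (4.1), we obtain $0.7\max_i\|\bar z_i\|_*\le C\beta p$. Since $\operatorname{dist}(\bar y_i,\mathcal S_0)^2\le\|\bar z_i\|_*$, estimate (4.6) then gives $\|\omega_{i+1}-\omega_i\|_F^2\le C\beta p$ for all $i$. This is impossible when $\beta$ is a small absolute constant. So $\mathcal E\ge cp$, and (4.8) gives $\nu\ge c/\varepsilon$.

*Step 4: the rank is large.* For each node $a$ of a switched site $i$, put $\ell_a=G_i^{-1}\omega_i$ and $w_a=\ell_a^Ty_a$. Then $\ell_a^Ty_a^0=0$. By (4.7), the matrix $W=\operatorname{diag}(w_a)$ satisfies $\|W-I\|_F^2\le e^{Cq}\mathcal E$.

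The matrix of order $pq\nu$ with blocks $\ell_a^T[D(Y-Y^0)]_{ab}\ell_b$ equals $WHW^T+\Xi'$, where

$$H_{ab}=\frac2q\,\frac{m_a^{1/4}m_b^{3/4}}{m_a+m_b}I_p,\qquad\|\Xi'\|_F\le2\|D\Xi\|_F.$$

Lemma 4.1 gives $\sigma:=\sigma_{\min}(H)\ge e^{-Cq}$.

At most $4\|W-I\|_F^2$ singular values of $W$ are below $1/2$; raise them to $1/2$. At most $16\sigma^{-2}\|\Xi'\|_F^2$ singular values of $\Xi'$ are at least $\sigma/4$; replace them by zero. After these changes, $WHW^T+\Xi'$ is nonsingular. By (4.8), for large enough $C_3$,

$$\operatorname{rank}(Y-Y^0)\ge pq\nu-e^{Cq}\varepsilon p\nu\ge\tfrac12pq\nu\ge c\,pq/\varepsilon.$$

This proves (b) with any $c_1$ smaller than the last constant. $\square$

**Theorem 4.1.** *For all $r\ge p\ge1$, there is a problem* (1.1) *with $n-k=p$ that has an $r$-column optimal local minimizer $Q$ with*

$$f(Q)-f_*\ge c\,\frac pr\log\frac{2r}p\cdot f(Q)>0.$$

*Proof.* An example for a larger $r$ also serves for a smaller one, so we may assume that $x=r/p$ exceeds a large absolute constant. Take $q=\lfloor(\log x)/(2C_3)\rfloor$ and $\varepsilon=c_1q/x$. Then $\varepsilon\le x^{-1/2}\le e^{-C_3q}$ and $r=c_1pq/\varepsilon$.

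With the data of Lemma 4.3 and $\theta>0$, put

$$A=\begin{bmatrix}D&0\\0&0_p\end{bmatrix},\qquad B=\begin{bmatrix}D(I-\theta Z)\\0\end{bmatrix},\qquad Q=\begin{bmatrix}I-\theta Y\\\theta^{1/2}X^T\end{bmatrix}.$$

Then $Q\in\mathcal S$ exactly when $Y+Y^T-\theta Y^TY=XX^T$, and $f(Q)=\theta^2\Phi(Y)$.

As $\theta\to0$, every limit of points of $\mathcal Y_\theta$ belongs to $\mathcal Y_0$. Conversely, each $Y\in\mathcal Y_0$ is the limit of the points $Y(I+\theta Y/2)^{-1}\in\mathcal Y_\theta$.

Choose a closed ball $\mathcal B$ centered at $Y^0$ such that $Y^0$ is the only minimizer of $\Phi$ on $\mathcal Y_0\cap\mathcal B$. Let $Y_\theta$ minimize $\Phi$ on $\mathcal Y_\theta\cap\mathcal B$, and let $Q_\theta$ be a corresponding point of $\mathcal S$. The two limit properties show that $Y_\theta\to Y^0$. So $Q_\theta$ is a local minimizer for small $\theta$.

Suppose that $Q_\theta$ fails to be $r$-column optimal along a sequence $\theta\to0$. The improving points give matrices $\hat Y_\theta\in\mathcal Y_\theta\setminus\mathcal B$ with $\Phi(\hat Y_\theta)<\Phi(Y_\theta)$ and $\operatorname{rank}(\hat Y_\theta-Y_\theta)\le r$. They are bounded because $D$ is nonsingular. A limit point $\hat Y\in\mathcal Y_0$ satisfies $\hat Y\ne Y^0$, $\Phi(\hat Y)\le\Phi(Y^0)$ and $\operatorname{rank}(\hat Y-Y^0)\le r$. This contradicts Lemma 4.3(b).

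Finally, $\theta^{-2}f(Q_\theta)\to\Phi(Y^0)$ and $\limsup\theta^{-2}f_*\le\Phi(Y^1)$. For small $\theta$, the result follows from Lemma 4.3(a). $\square$

Theorems 3.2 and 4.1 together prove (1.4).

## 5. An Approximation Scheme for Problems with Few Missing Columns

To search for an improving step, we use a theorem of Grigoriev and Pasechnik [4, Theorem 1.2]. Let $P$ be a rational polynomial of fixed degree in a fixed number $h$ of variables, and let $g_1,\dots,g_h$ be rational quadratic polynomials in any number of variables. Then one can decide in polynomial time whether $P(g_1(x),\dots,g_h(x))=0$ has a real solution. If it does, one can compute an algebraic solution in polynomial time.

**Theorem 5.1.** *Fix $p\ge1$ and $\varepsilon>0$. Given rational $A,B$ with $n-k=p$ and a rational $\eta>0$, one can compute a rational $Q\in\mathcal S$ with*

$$f(Q)\le(1+\varepsilon)f_*+\eta$$

*in time polynomial in the bit size of $A$, $B$ and $\eta$. If $A$ is nonsingular, one can achieve $f(Q)\le(1+\varepsilon)f_*$ in time polynomial in the bit size of $A$ and $B$.*

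*Proof.* Choose a rational $\beta\in(0,1/2)$ with $(1-2\beta)^{-1}\le1+\varepsilon$. Fix $L\ge\max(L_0,C_2/\beta)$ and $r$ as in Theorem 3.1.

If $\operatorname{rank}(\hat Q-Q)\le r$, then $\hat Q=OQ$ for a product $O$ of at most $r$ reflections. Indeed, take a basis in which only $r$ columns differ, and reflect these into place one at a time. Each reflection fixes the columns that already agree. Theorem 3.1 therefore gives, for aligned $\bar Q$,

$$f_*\le(1-2\beta)f(\bar Q)\quad\Longrightarrow\quad f(O\bar Q)\le\Big(1-\frac\beta{2k}\Big)f(\bar Q)\ \text{ for some such }O.\tag{5.1}$$

For rational $Q$, we can test in polynomial time whether some such $O$ satisfies

$$f(OQ)\le\Big(1-\frac\beta{4k}\Big)f(Q).\tag{5.2}$$

To see this, write $O=\prod_{i=1}^r(I-2u_iu_i^T)$ with $\|u_i\|^4=\|u_i\|^2$. Then $f(OQ)$ is a polynomial of fixed degree in the $O(r^2)$ quadratic forms $u_i^TMu_j$, where

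$$M\in\{I,\ A^TA,\ QQ^T,\ A^T(AQ-B)Q^T\}.$$

Add a squared slack variable to (5.2), and sum the squares of all the equations. This gives a single equation of the type covered by [4].

Choose $\delta>0$, of polynomial bit size, so that $f$ differs by at most $\beta\eta/(16k)$ between points of $\mathcal S$ at distance at most $\delta$. By *rounding* a point we mean replacing it by a rational point of $\mathcal S$ within distance $\delta$. This can be done by rounding the vectors of a Householder factorization, and the result has bit size polynomial in $n$ and $\log(1/\delta)$. The algebraic solutions above, and polar factors of rational matrices, can be approximated to the required accuracy in polynomial time.

Start from a rounded aligned point. Stop if $f(Q)\le\eta$ or if (5.2) has no solution. Otherwise round $OQ$, align the result, round again, and repeat. Each pass multiplies $f$ by at most $1-\beta/(8k)$, so the number of passes is polynomial.

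Suppose that the algorithm stops with $f(Q)>\eta$, and let $\bar Q$ be the aligned point whose rounding is $Q$. If the hypothesis of (5.1) held, the resulting $O$ would satisfy (5.2). Hence $f(\bar Q)<(1+\varepsilon)f_*$, and the first assertion follows.

If $A$ is nonsingular, put $Z=A^{-1}B$. If $Z\in\mathcal S$, return $Z$. Otherwise

$$0<\|Z^TZ-I\|_F\le(\|Z\|+1)\,\|A^{-1}\|\,f_*^{1/2},$$

which gives a positive rational lower bound for $f_*$ of polynomial bit size. Apply the first assertion with $\varepsilon/2$ in place of $\varepsilon$, and with $\eta$ at most $\varepsilon/2$ times this bound. $\square$

**Remark.** The degree of the polynomial in Theorem 5.1 depends on $p$ and $\varepsilon$, and we make no claim of practical efficiency.
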